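\documentclass[a4paper]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Sh}{\mathcal{S}}
\newcommand{\Ps}{\mathcal{P}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\FNI}{\mathcal{F}_{\circ}}
\newcommand{\OP}{\mathit{OP}}
\newcommand{\eval}{\mathit{eval}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cond}{\Leftarrow}
\newcommand{\step}{\leadsto}

\title{Terminating and Optimal Completion for\\ Interval Tree Automata of a Given Shape}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
\emph{Lattice Tree Automata} (LTAs) recognize terms whose leaves carry data.
Completion uses them to over-approximate the terms reachable by a conditional
rewriting system. Genet, Le Gall, Legay and Murat proved that their completion
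is sound for left-linear rules, provided that it stops. It relies on widening,
and their theorem does not bound the loss of precision.

For the lattice of integer intervals, we give a completion that always
terminates and returns the \emph{least} inductive invariant among the LTAs of
a given shape. The rules need not be left-linear. Their conditions must be
automatic in base $2$, which includes all Presburger formulas. Built-in
operations are evaluated one at a time and must be \emph{tame}. We show that
multiplication, division, remainder, shifts, bitwise operations and
exponentiation are all tame. For linear conditions and the operations
$+,-,*$, the finite bounds of the result are at most doubly exponential.
Finally, adding the integer square root to the tame operations makes the least
invariant uncomputable.
\end{abstract}

\section{Introduction}

Tree Regular Model Checking describes configurations by terms, behaviors by a
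term rewriting system (TRS) $\R$, and initial configurations by a tree
automaton $\A$. Completion looks for an automaton that contains $\Lang(\A)$
and is closed under rewriting. The method has been applied to Java
bytecode~\cite{BGJL}, with integers written in unary.

Genet, Le Gall, Legay and Murat~\cite{GLLM} introduced LTAs to avoid this
encoding. The leaves of an LTA are labelled by lattice elements, typically
intervals, and arithmetic is built in. Their main theorem reads as follows: if
$\R$ is left-linear, the approximation equations are linear, \emph{and
completion terminates} on $\A^*$, then
$\Lang(\A^*)\supseteq\R^*(\Lang(\A))$. Two approximations are involved.
Equations fold the structure of terms, and widening extrapolates numerical
bounds. The theorem guarantees neither termination nor precision. Even when
the structure is well chosen, widening may lose a bound that the structure
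could express.

We show that, for integer intervals, the second approximation can be removed
for a large class of systems. We fix the structure by a \emph{shape}, an LTA
in which every term has exactly one accepting run. A \emph{restriction} of the
shape is obtained by deleting transitions and shrinking intervals. Our first
contribution (Theorem~\ref{th:main}) is a completion that always terminates
and returns the least restriction that contains $\Lang(\A)$ and is closed
under rewriting steps and single evaluation steps. It accepts non-left-linear
rules. It requires automatic conditions and operations that we call tame. As
the shape is refined, the result eventually lies inside any given closed LTA
that contains $\Lang(\A)$ (Corollary~\ref{cor:complete}).

The difficulty is to certify that a bound is infinite when relational
conditions and nonlinear operations occur in the same loop. We replace each
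operation by automatic under-approximations of increasing strength and solve
each approximate problem exactly. The main step (Theorem~\ref{th:conv}) shows
that this process reaches its limit after finitely many rounds.

Our second contribution concerns linear conditions and the operations
$+,-,*$. There the finite bounds of the result are at most doubly exponential,
and this growth does occur (Theorem~\ref{th:size}). Finally, we show that the
arithmetic, bitwise and signed shift operations of Java, read over unbounded
integers, are tame, as are exponentiation and factorial
(Proposition~\ref{prop:tame}). In contrast, the least closed restriction is
uncomputable once the integer square root is added (Theorem~\ref{th:sqrt}).

The theorem of~\cite{GLLM} is stated for any atomic lattice with a correct
solver. Ours covers intervals only, which is the lattice for which that paper
gives a solver. Our algorithm differs from theirs, and we make no claim about
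its practical efficiency.

\paragraph{\bf Related Work}
LTAs extend the lattice automata of Le Gall and Jeannet~\cite{LJ}. For
left-linear systems without built-in data, equational completion has precision
and termination theorems~\cite{GR,G16}. Genet~\cite{G18} proved that, with
suitable equations, it does at least as well as any regular inductive
invariant. Also without data, non-left-linear rules are treated
in~\cite{BCHK}, and Felgenhauer and Thiemann~\cite{FT} decide closure of a
regular language under arbitrary rules. In these settings a shape has finitely
many restrictions, so the problem solved here does not arise.

Least invariants in an abstract domain are studied in general in~\cite{Ran}.
Exact interval analysis is developed in~\cite{SW,LS,GS}; see~\cite{MS} for
recent work on policy iteration. Leroux and Sutre~\cite{LS} allow full
multiplication, and Gawlitza and Seidl~\cite{GS} allow it together with
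arbitrary intersections. These two methods solve equations over a fixed list
of interval operators and do not cover general relational conditions.
Monniaux~\cite{Mon} handles arbitrary Presburger transitions by quantifier
elimination, which excludes nonlinear integer operations. Our
Lemma~\ref{lem:auto} is his argument, carried out with automata. For
fixed-width bit-vectors, where the lattice is finite, see~\cite{ZYR}. We know
of no published exact method over unbounded integers that combines automatic
conditions with the operations above, even in the absence of trees.

\section{Backgrounds}

\paragraph{Intervals and bounds.}
Let $\Lambda$ be the lattice of intervals of $\Z$, including the empty and the
unbounded ones. For a direction $\eps\in\{1,-1\}$, the \emph{bound} of $I$ in
direction $\eps$ is $\sup\{\eps x\mid x\in I\}$. Thus the bounds of $[a,b]$
are $b$ and $-a$, those of $\emptyset$ are $-\infty$, and bounds increase when
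an interval grows. A \emph{box} is a product of intervals. To \emph{clamp} an
integer to $[-c,c]$ is to replace it by the nearest point of $[-c,c]$.

\paragraph{Automatic relations.}
A relation on $\Z$ is \emph{automatic} if a finite automaton recognizes it by
reading the two's complement expansions of its arguments synchronously. A
function is automatic if its graph is. Presburger relations and the bitwise
operations are automatic. We use two classical facts~\cite{BHMV,KN,BG}, where
$\|\cdot\|$ is the maximum norm.
\begin{description}
\item[(A1)] Automatic relations are effectively closed under first-order
definitions, and their emptiness is decidable.
\item[(A2)] For every automatic $\rho\subseteq\Z^j\times\Z^k$ there is a
constant $K$ such that, if $(a,x)\in\rho$ for some $x$, then this holds for
some $x$ with $\|x\|\le K\max(1,\|a\|)$.
\end{description}
Fact (A2) follows by deleting the loops that a run makes after the digits of
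$a$ have been read.

\paragraph{Linear arithmetic.}
Section~\ref{ss:size} uses two further facts.
\begin{description}
\item[(A3)] Consider a system of linear inequalities in $d$ unknowns, with
integer coefficients and constants of absolute value at most $a\ge1$ and
$b\ge1$ respectively. If it has an integer solution, it has one of norm at
most $(d+2)!\,a^d\,b$. This follows from~\cite[Theorem 17.1]{Sch}.
\item[(A4)] An existential Presburger formula of size $n$ is equivalent to a
Boolean combination of linear inequalities and congruences of size
$2^{n^{O(1)}}$~\cite[Corollary 3.2]{HKMMZ}.
\end{description}
For terms and ordinary tree automata we follow~\cite{TATA}.

\section{Lattice Tree Automata of a Given Shape}

\subsection{Discussion}

Two choices are needed before one can ask for an optimal automaton. First, the
structure must be limited. Suppose that $f(x)$ rewrites to $f(y)$ for
$y=x+2$, starting from $f(0)$. For every $n$, the terms $f(x)$ with
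$x\in\{0,2,\dots,2n\}\cup[2n,+\infty[$ form a closed LTA language. No LTA over
intervals recognizes the intersection of these languages, so there is no least
closed LTA.

Second, arbitrary polynomials cannot be evaluated exactly in one step. If
$f(x_1,\dots,x_k)$ rewrote directly to $f'(z)$, with $z$ the value of
$P(x_1,\dots,x_k)^2$, then the least interval for $z$ would tell whether $P$
has an integer zero. This is undecidable~\cite{Mat}, and the same obstacle
rules out arbitrary polynomial conditions. We therefore evaluate one operation
at a time, as the evaluation step of~\cite{GLLM} does on transitions.

\subsection{Interpreted Symbols and Rewriting}

Let $\FNI$ be a finite set of \emph{passive} symbols, and $\OP$ a finite set
of \emph{operations}, that is, partial functions from $\Z^k$ to $\Z$ with
$k\ge1$. Ground terms are built from $\FNI$, $\OP$ and the integers.

\begin{definition}[Conditional TRS]
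A TRS $\R$ is a finite set of rules $l\to r\cond\varphi(x_1,\dots,x_k)$. Here
$l$ is a non-variable term built from $\FNI$ and variables, $r$ is any term,
and $\varphi\subseteq\Z^k$. Each variable of $r$ occurs in $l$ or among the
$x_i$. The relation $\step$ on ground terms consists of the following steps,
where $C$ is any context:
\begin{itemize}
\item \emph{rule steps} $C[l\sigma]\step C[r\sigma]$, when the $\sigma(x_i)$
are integers that satisfy $\varphi$;
\item \emph{evaluation steps} $C[g(a_1,\dots,a_k)]\step C[b]$, when
$g\in\OP$, the $a_i$ are integers, and $g(a_1,\dots,a_k)=b$.
\end{itemize}
A language is \emph{closed} if it is closed under $\step$.
\end{definition}

No linearity is assumed. Since the $x_i$ need not occur in $l$, a linear
expression can also be computed in one step, inside the condition.

Let $\eval(t)$ be the normal form of $t$ under evaluation steps. The relation
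$\to_\R$ of~\cite{GLLM} rewrites $s=C[l\sigma]$ to $t=\eval(C[r\sigma])$ when
the values of the $\sigma(x_i)$ satisfy $\varphi$. We write $\R^*(L)$ for the
set of $\to_\R$-descendants of $L$. Since $l$ is passive, $\eval(s)$ has the
form $C'[l\sigma']$ with $\sigma'=\eval\circ\sigma$, and
$s\step^*C'[l\sigma']\step C'[r\sigma']\step^*t$. Hence
\begin{equation}\label{eq:sound}
\text{every closed language that contains $L$ contains $\R^*(L)$.}
\end{equation}

\subsection{Shapes and Restrictions}

An LTA has a finite set of states, some of them final, and a finite set of
transitions. These are \emph{ground transitions} $f(q_1,\dots,q_n)\to q$ with
$f\in\FNI\cup\OP$, and \emph{lambda transitions} $\lambda\to q$ with
$\lambda\in\Lambda$. A run labels each position of a term by a transition, as
usual; a leaf $a\in\Z$ may be labelled $\lambda\to q$ if $a\in\lambda$.
In~\cite{GLLM} a run may also evaluate subterms. Here evaluation belongs to
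$\step$, and a run reads operation symbols like any others.

\begin{definition}[Shape, restriction]
A \emph{shape} is an LTA $\Sh$ in which every ground term has exactly one
accepting run. Let $\nu$ map the transitions of $\Sh$ to $\Lambda$. The
\emph{restriction} $\Sh[\nu]$ keeps a ground transition $\delta$ iff
$0\in\nu(\delta)$, and replaces each lambda transition
$\delta=(\lambda\to q)$ by $\lambda\cap\nu(\delta)\to q$.
\end{definition}

A term is accepted by $\Sh[\nu]$ iff its accepting run in $\Sh$ survives in
$\Sh[\nu]$. Pointwise intersection of maps $\nu$ therefore corresponds to
intersection of languages. So, for any operations and conditions, there is a
closed restriction with least language among those containing $\Lang(\A)$. The
question is whether it can be computed.

\begin{example}[Path shapes]\label{ex:path}
For $p\ge1$, the states of $\Ps_p$ are the words of length at most $p$ whose
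letters are pairs $(f,i)$ of a symbol and an argument index. The empty word is
final. The transitions are $\Z\to w$ and $f(w_1,\dots,w_n)\to w$, where $w_i$
is $w\cdot(f,i)$ truncated to its last $p$ letters. A restriction of $\Ps_p$
has one interval for each such word.
\end{example}

\begin{example}[Deterministic shapes]\label{ex:det}
Take a complete deterministic bottom-up automaton whose leaf labels partition
$\Z$. Add a new state $q_f$, make it the only final state, and add a copy of
each transition with target $q_f$. The result is a shape. Deleting copies
gives any union of the languages of the original states. In particular, a set
of equations over the symbols and the cells of the partition defines a shape
if it has finitely many classes of ground terms.
\end{example}

\subsection{Tame Operations}

Let $1\le c<m$ be integers. An interval has \emph{scale $(c,m)$} if it is
empty or both its bounds lie in $[-c,c]\cup[m,cm]\cup\{+\infty\}$. A box, or
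any family of intervals, has scale $(c,m)$ if all its intervals do. If $I$ has
scale $(c,m)$, then
\begin{equation}\label{eq:scale}
x\in I\text{ and }|x|>c\quad\text{imply}\quad
\sgn(x)\,c\in I\text{ and }\sgn(x)\,m\in I.
\end{equation}
Indeed, the bound in direction $\sgn(x)$ is at least $m$, and the other bound
is at least $-c$.

For an operation $g$, let $g_\eps(x)=\max(0,\eps g(x))$, with $g_\eps(x)=0$
where $g$ is undefined.

\begin{definition}[Tame operation]
An operation $g$ of arity $k$ is \emph{tame} if the following hold.
\begin{description}
\item[(T1)] Given a box $B$ and an interval $J$, one can decide whether $g(B)$
meets $J$.
\item[(T2)] Given $\eps$ and $c\ge1$, one can compute an automatic function
$h_{\eps,c}:\Z^k\to\N$ with $h_{\eps,c}\le g_\eps$ such that, for all large
enough $m$ and all nonempty boxes $B$ of scale $(c,m)$,
\[
\sup\nolimits_B h_{\eps,c}\ \ge\ \min\bigl(\sup\nolimits_B g_\eps,\ cm\bigr).
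\]
\end{description}
\end{definition}

Thus $h_{\eps,c}$ only has to match the maximum of $g_\eps$ up to a linear
cut-off. By (T1), a tame operation is computable and has a decidable domain.
Every automatic operation is tame, with $h_{\eps,c}=g_\eps$. Nonlinear
examples are given in Section~\ref{sec:java}.

\section{A Terminating Completion Algorithm}

In this section the operations are tame, the conditions of $\R$ are automatic,
$\A$ is an LTA and $\Sh$ is a shape.

\subsection{From Closure to Interval Clauses}

A \emph{valuation} maps a finite set of unknowns to $\Lambda$. Valuations are
ordered by pointwise inclusion $\sqsubseteq$. For $\rho\subseteq\Z^{k+1}$, let
$\rho(I_1,\dots,I_k)$ be the set of all $y$ such that $(x,y)\in\rho$ for some
$x\in I_1\times\dots\times I_k$. A \emph{system} is a finite set of clauses of
two kinds:
\begin{itemize}
\item \emph{automatic clauses} $\rho(X_1,\dots,X_k)\subseteq X_0$, with $\rho$
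automatic and $k\ge0$;
\item \emph{operation clauses} $g(X_1,\dots,X_k)\cap\pi\subseteq X_0$, with
$g\in\OP$ and $\pi\in\Lambda$.
\end{itemize}
Unknowns may be repeated in a clause. Solutions are closed under arbitrary
intersections, so every system has a least solution.

\begin{lemma}\label{lem:clauses}
One can compute a system $\Sigma$, whose unknowns include the transitions of
$\Sh$, with the following property. A map $\nu$ on these transitions extends
to a solution of $\Sigma$ iff $\Lang(\Sh[\nu])$ is closed and contains
$\Lang(\A)$.
\end{lemma}

\begin{proof}
Cut $\Z$ at the ends of the labels of $\Sh$. This gives finitely many
intervals, called \emph{cells}. The accepting run of a term depends only on
its \emph{skeleton}, in which each integer is replaced by its cell. On
skeletons, $\Sh$ is an ordinary tree automaton.

\smallskip\noindent\emph{Initial terms.}
For this part only, also cut the cells at the ends of the labels of $\A$. Add
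the clause $\{0\}\subseteq\delta$ if the ground transition $\delta$ occurs in
the accepting run of $\Sh$ on some term of $\Lang(\A)$. Add
$\pi\subseteq\delta$ if the lambda transition $\delta$ labels a leaf of cell
$\pi$ in such a run. These are emptiness tests on product automata, and the
clauses express $\Lang(\A)\subseteq\Lang(\Sh[\nu])$.

\smallskip\noindent\emph{Rule steps.}
Fix a rule $l\to r\cond\varphi(x_1,\dots,x_k)$. We may assume that $r$
contains no integer, by moving constants into $\varphi$. Let $y_1,\dots,y_j$
be the variables of $l$ other than the $x_i$. A \emph{pattern} consists of a
context skeleton $C$, skeletons $u_1,\dots,u_j$, and a cell for each $x_i$.
Replace every cell leaf of $C,u_1,\dots,u_j$ by its own fresh variable. Then
put $s=C[l\theta]$ and $t=C[r\theta]$, where $\theta(y_i)=u_i$. All copies of
$u_i$ share their variables, which accounts for nonlinear rules.

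Each variable $v$, fresh or among the $x_i$, has a cell $\pi_v$. The steps by
the rule are exactly the instances of these pairs $(s,t)$ in which each $v$
lies in $\pi_v$ and $\varphi$ holds. All instances of one pattern have the
same two accepting runs. Let $G$ and $G'$ be the sets of ground transitions in
the runs on $s$ and $t$. Let $P_v$ and $P'_v$ be the sets of transitions that
label occurrences of $v$ in these runs. Closure under the steps of the pattern
means that, for all values $v\in\pi_v$ that satisfy $\varphi$,
\begin{equation}\label{eq:horn}
\bigwedge_{\delta\in G}0\in\nu(\delta)\wedge
\bigwedge_{v,\ \delta\in P_v}v\in\nu(\delta)
\ \Longrightarrow\
\bigwedge_{\delta\in G'}0\in\nu(\delta)\wedge
\bigwedge_{v,\ \delta\in P'_v}v\in\nu(\delta).
\end{equation}
Each conjunct on the right gives an automatic clause. Its relation lists the
values tested on the left, followed by the value tested in that conjunct.

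Suppose that two fresh variables have the same triple $(\pi_v,P_v,P'_v)$.
Deleting one of them does not change the meaning of~\eqref{eq:horn}. In one
direction, give both the same value. In the other, apply the shorter
implication to each in turn. So~\eqref{eq:horn} depends only on the
\emph{profile} of the pattern, which consists of $G$, $G'$, the triples of the
$x_i$, and the set of triples of the fresh variables.

There are finitely many possible profiles, and we can decide which ones occur.
View a pattern as a tree with subtrees $C,u_1,\dots,u_j$. Each node has a
number of copies in $s$ and $t$ that is bounded in terms of the rule. A tree
automaton guesses the transitions on these copies and on the nodes of $l$ and
$r$. It checks that they form two accepting runs, and accumulates the profile
in its state. An emptiness test then tells whether a given profile occurs.

\smallskip\noindent\emph{Evaluation steps.}
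Treat $g$ as the rule $g(x_1,\dots,x_k)\to x_0\cond x_0=g(x_1,\dots,x_k)$ and
compute its profiles in the same way. If $g$ is given as an automatic
function, we are done. Otherwise, let $\pi_i$ be the cell of $x_i$, and for
$i\ge1$ let $\delta_i$ label $x_i$ in $s$. Introduce auxiliary unknowns $U_i$,
indexed by $(\delta_i,\pi_i)$, and $W$, indexed by $g$ and all the $\delta_i$
and $\pi_i$. Add the clauses
\[
\delta_i\cap\pi_i\subseteq U_i\quad(1\le i\le k),\qquad
g(U_1,\dots,U_k)\cap\pi_0\subseteq W.
\]
In~\eqref{eq:horn}, replace all hypotheses on $x_0,\dots,x_k$ by $x_0\in W$.
This yields automatic clauses.

Let $V=g(\nu(\delta_1)\cap\pi_1,\dots,\nu(\delta_k)\cap\pi_k)\cap\pi_0$. As
$x_1,\dots,x_k$ do not occur in $t$, the original implication is the new one
with $V$ in place of $W$. Every solution has $W\supseteq V$, and so satisfies
the original implication. Conversely, suppose the original implication holds.
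Take $U_i=\nu(\delta_i)\cap\pi_i$, and let $W$ be the interval hull of $V$.
The new implication holds, because $W$ is empty iff $V$ is, and the only
conclusion about $x_0$ is membership in an interval. \qed
\end{proof}

\subsection{Computation of $\A^N$}

\begin{lemma}[after~\cite{Mon}]\label{lem:auto}
The least solution of a system of automatic clauses is computable.
\end{lemma}

\begin{proof}
Encode an interval by three integers: its two bounds, and a tag that says
which bounds are $\pm\infty$. Being a solution is first-order definable from
the relations of the clauses. So is being a solution that lies below every
solution. By (A1) we can compute a code with this property. \qed
\end{proof}

\begin{definition}[Approximants]\label{def:approx}
The approximants of level $c\ge1$ of the clause
$g(X_1,\dots,X_k)\cap\pi\subseteq X_0$ are the following automatic clauses,
where $x$ ranges over $X_1\times\dots\times X_k$.
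\begin{itemize}
\item[(a)] If $\|x\|\le c$ and $g(x)\in\pi$, then $g(x)\in X_0$.
\item[(b)] For each direction $\eps$ in which $\pi$ is unbounded: if
$w\in X_0\cap\pi$, $\eps w\le\eps y$ and $0<\eps y\le h_{\eps,c}(x)$, then
$y\in X_0$.
\end{itemize}
The system $\Sigma_N$ is obtained from $\Sigma$ by replacing each operation
clause by its approximants of levels $1,\dots,N$.
\end{definition}

\begin{lemma}\label{lem:approx}
Let $\Sigma$ be a system.
\begin{enumerate}
\item Every solution of $\Sigma$ is a solution of every $\Sigma_N$.
\item For every $c\ge1$ there are $N_0$ and $m_0$ such that, for $m\ge m_0$,
every solution of $\Sigma_{N_0}$ of scale $(c,m)$ is a solution of $\Sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Clause (a) is a special case of the operation clause. Under the hypotheses
of (b), $g(x)$ is defined and $\eps w\le\eps y\le\eps g(x)$. Since $\pi$
contains $w$ and is unbounded in direction $\eps$, it contains $g(x)$. So
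$X_0$ contains $w$ and $g(x)$, and therefore $y$.

(2) It suffices to treat one operation clause. For a nonempty box $B$ of scale
$(c,m)$, let $B^\infty$ be obtained by raising all bounds above $c$ to
$+\infty$. The boxes $B$ and $B^\infty$ agree on $[-m,m]^k$. Only finitely
many boxes $B^\infty$ arise as $B$ and $m$ vary.

For each of them let $V=g(B^\infty)\cap\pi$. If $V\ne\emptyset$, choose for
each $\eps$ a point $z_\eps\in B^\infty$ with $g(z_\eps)\in V$ as follows. If
$V$ is bounded in direction $\eps$, then $\eps g(z_\eps)$ is as large as
possible. Otherwise $\eps g(z_\eps)>0$. Let $N_0\ge c+1$ bound the norms of
all chosen points. Let $m_0>N_0$ be such that (T2) holds for $c+1$, both
directions and all $m\ge m_0$.

Take a solution of $\Sigma_{N_0}$ of scale $(c,m)$ with $m\ge m_0$. Let $B$ be
its box of arguments, let $J$ be the value of $X_0$, and let
$v\in g(B)\cap\pi$. Since $J$ is an interval, it is enough to find for each
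$\eps$ some $y\in J$ with $\eps y\ge\eps v$. We have $z_\eps\in B$, so
$w=g(z_\eps)$ lies in $J$ by (a). If $\eps w\ge\eps v$, take $y=w$.

Otherwise $V$, and hence $\pi$, is unbounded in direction $\eps$, and
$\eps v>\eps w>0$. Put $b=\min(\eps v,(c+1)m)$. The box $B$ also has scale
$(c+1,m)$, so (T2) gives $x\in B$ with $h_{\eps,c+1}(x)\ge b$. Either
$\eps w\ge b$, or (b) gives $\eps b\in J$. In both cases the bound of $J$ in
direction $\eps$ is at least $b$. If $b=\eps v$, we are done. If not, this
bound exceeds $cm$. It is then $+\infty$, because $J$ has scale $(c,m)$. \qed
\end{proof}

\begin{definition}[Completion]
Compute the system $\Sigma$ of Lemma~\ref{lem:clauses}. For $N=1,2,\dots$,
compute the least solution $\nu_N$ of $\Sigma_N$ and put $\A^N=\Sh[\nu_N]$.
Stop as soon as $\nu_N$ is a solution of $\Sigma$, and return
$\A^*_\Sh=\A^N$.
\end{definition}

Each round is effective by Lemma~\ref{lem:auto}. The stopping test is
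effective by (T1), since $\pi\setminus\nu_N(X_0)$ is a union of at most two
intervals.

\subsection{Termination and Correctness}

\begin{theorem}[Finite convergence]\label{th:conv}
Let $\Sigma$ be a system with tame operations, and let $\nu^*$ and $\nu_N$ be
the least solutions of $\Sigma$ and $\Sigma_N$. Then $\nu_N=\nu^*$ for all
large $N$. In particular, $\nu^*$ is computable.
\end{theorem}

\begin{proof}
We have $\nu_1\sqsubseteq\nu_2\sqsubseteq\dots\sqsubseteq\nu^*$, by
$\Sigma_N\subseteq\Sigma_{N+1}$ and Lemma~\ref{lem:approx}(1). For a pair
$e=(X,\eps)$, write $e(\nu)$ for the bound of $\nu(X)$ in direction $\eps$.
The sequence $e(\nu_N)$ is non-decreasing. Either it is eventually constant,
or it is eventually finite and tends to $+\infty$. In the second case we call
$e$ \emph{moving}.

Suppose first that no bound is moving. Then $\nu_N$ is eventually equal to
some $\nu$, which solves every $\Sigma_N$. For a suitable $c$, it has scale
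$(c,m)$ for all $m>c$. By Lemma~\ref{lem:approx}(2) it solves $\Sigma$, so
$\nu=\nu^*$.

Suppose now that some bound is moving; we derive a contradiction. Let $m_N$ be
the least value of $e(\nu_N)$ over all moving $e$, so that $m_N\to+\infty$.
Restrict $N$ to an infinite set on which this minimum is always attained by
the same $e_0$, and on which $e(\nu_N)/m_N$ converges in $[1,+\infty]$ for
every moving $e$. Call $e$ \emph{fast} if this limit is $+\infty$. Let $\mu_N$
be $\nu_N$ with all fast bounds raised to $+\infty$. There is a $c$ such that
$\mu_N$ has scale $(c,m_N)$ for all large $N$. Take $N_0$ and $m_0$ from
Lemma~\ref{lem:approx}(2) for this $c$.

We claim that $\mu_N$ solves the fixed system $\Sigma_{N_0}$ for large $N$.
Consider one of its clauses, $\rho(X_1,\dots,X_k)\subseteq X_0$. A
\emph{violation} is a tuple $(x,y)\in\rho$ with $x_i\in\mu_N(X_i)$ for all $i$
and $y\notin\mu_N(X_0)$. For large $N$, the bounds of $\mu_N$ that equal
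$+\infty$ or $-\infty$ do not depend on $N$. So being a violation is one fixed
automatic relation between $(x,y)$ and the vector of finite bounds. This
vector has norm at most $cm_N$. By (A2), if a violation exists, there is one
of norm at most $Kcm_N$, with $K$ independent of $N$.

For large $N$ every fast bound of $\nu_N$ exceeds $Kcm_N$. Such a violation
therefore has $x_i\in\nu_N(X_i)$ for all $i$. It also has $y\notin\nu_N(X_0)$,
since $\nu_N\sqsubseteq\mu_N$. This is impossible for $N\ge N_0$, because
$\nu_N$ solves $\Sigma_{N_0}$. The claim follows.

Fix a large $N$ with $m_N\ge m_0$. By Lemma~\ref{lem:approx}(2), $\mu_N$
solves $\Sigma$. Hence $e_0(\nu_{N'})\le e_0(\nu^*)\le e_0(\mu_N)=m_N$ for
every $N'$. This contradicts the fact that $e_0$ is moving.

Finally, $\nu_N=\nu^*$ iff $\nu_N$ solves $\Sigma$, and this is decidable.
\qed
\end{proof}

\begin{theorem}[Termination, soundness and optimality]\label{th:main}
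Let $\R$ be a TRS, not necessarily left-linear, with automatic conditions and
tame operations. Let $\A$ be an LTA over integer intervals and $\Sh$ a shape.
Then completion terminates, the language of $\A^*_\Sh$ is closed, and
\[
\R^*(\Lang(\A))\ \subseteq\ \Lang(\A^*_\Sh)\ \subseteq\ \Lang(\B)
\]
for every restriction $\B$ of $\Sh$ whose language is closed and contains
$\Lang(\A)$.
\end{theorem}

\begin{proof}
By Theorem~\ref{th:conv}, completion stops and returns $\Sh[\nu^*]$. By
Lemma~\ref{lem:clauses}, its language is closed and contains $\Lang(\A)$. The
first inclusion follows from~\eqref{eq:sound}. If $\B=\Sh[\nu]$ is as in the
statement, then $\nu$ extends to a solution of $\Sigma$. This solution lies
above $\nu^*$, which gives the second inclusion. \qed
\end{proof}

Shapes do not limit the invariants that can be found. The next statement is
the counterpart, for our algorithm, of the completeness theorem of~\cite{G18}.

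\begin{corollary}\label{cor:complete}
There is a computable sequence of shapes $\Sh_1,\Sh_2,\dots$, depending only
on the signature, with the following property. Let $\R$ and $\A$ be as in
Theorem~\ref{th:main}, and let $\B$ be any LTA whose language is closed and
contains $\Lang(\A)$. Then $\Lang(\A^*_{\Sh_n})\subseteq\Lang(\B)$ for all
large $n$. In particular, if some LTA recognizes the set of
$\step$-descendants of $\Lang(\A)$, then so does $\A^*_{\Sh_n}$ for all large
$n$.
\end{corollary}

\begin{proof}
Partition $\Z$ into $\{-n\},\dots,\{n\}$ and two half-lines. Let $\Sh_n$ be
the shape obtained by Example~\ref{ex:det} from the product of all complete
deterministic automata over this partition with at most $n$ states. For large
$n$, the labels of $\B$ are unions of cells, and the subset construction on
$\B$ is one of the factors. Then $\Lang(\B)$ is the language of a restriction
of $\Sh_n$, and Theorem~\ref{th:main} applies. \qed
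\end{proof}

\subsection{Size of the Bounds}\label{ss:size}

\begin{theorem}\label{th:size}
Suppose that $\OP=\{+,-,*\}$ and that the conditions are Boolean combinations
of linear inequalities. Let $n$ be the total size of $\R$, $\A$ and $\Sh$,
with numbers in binary. Then all finite bounds of $\nu^*$, and hence of
$\A^*_\Sh$, have absolute value at most $2^{2^{n^{O(1)}}}$. Moreover, the
bound $2^{2^k}$ occurs for instances of size polynomial in $k$.
\end{theorem}

\begin{proof}
For the second statement, take the rules
$f_i(x)\to f_{i+1}(x*x)\cond x\ge0$ for $0\le i<k$, the initial term $f_0(2)$
and the shape $\Ps_2$. The finite set of $\step$-descendants is the language
of a restriction, and it contains $f_k(2^{2^k})$.

For the first, let $d$ be twice the number of unknowns of $\Sigma$. It is
polynomial in $n$. The operation clauses have the form
$(U*V)\cap\pi\subseteq W$. Call all other clauses \emph{linear}. There is
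$H=2^{2^{n^{O(1)}}}$, larger than $d+2$ and than the absolute values of the
finite bounds of cells, with two properties.
\begin{description}
\item[(L1)] Let the finite bounds of a valuation have absolute value at most
$M\ge1$. If the left side of a linear clause is nonempty, or if the clause is
violated, then a tuple of norm at most $HM$ witnesses this.
\item[(L2)] Fix which bounds are $\pm\infty$. The linear clauses then amount
to a Boolean combination of linear inequalities and congruences in the finite
bounds. Its coefficients, its constants and a common multiple $\kappa$ of its
moduli are at most $H$ in absolute value.
\end{description}
Indeed, the hypotheses of~\eqref{eq:horn} confine each variable to an
interval. So does a violation, once we choose the side on which the conclusion
fails. Up to $\pm1$, the ends of these intervals are ends of cells or of
intervals of the valuation. The fresh variables only require comparisons of
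ends. The $x_i$ require a formula
$\exists x\,(\varphi(x)\wedge\bigwedge_i a_i\le x_i\le b_i)$, possibly with
some inequalities omitted. There are at most $2^{O(n)}$ such formulas, each of
polynomial size. Now (L1) follows from (A3), and (L2) follows from (A4) with
$\kappa$ the product of all moduli. The initial clauses and the clauses
$\delta\cap\pi\subseteq U$ only require comparisons.

Let $c\ge H$. Suppose that $\nu^*$ has finite bounds of absolute value above
$c$, and let $m$ be the least such absolute value. We show that
$m\le c^{O(d)}$. Applying this at most $d$ times, starting from $c=H$, gives
the bound $H^{d^{O(d)}}$ and proves the theorem. We may assume $m>c^{d+1}$.

\smallskip\noindent\emph{Step 1: every nonempty interval of $\nu^*$ meets
$[-c,c]$.}
Let $\nu'$ be $\nu^*$ with all intervals that miss $[-c,c]$ made empty.
Consider a clause whose left side is nonempty under $\nu'$. This left side has
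an element of absolute value at most $c^2$. For a linear clause, raise the
bounds above $c$ to $+\infty$ and apply (L1); the witness is also one for
$\nu'$, since $c^2<m$. For a product, clamp both factors to $[-c,c]$; the
product stays in $\pi$. So the bounds of the right side under $\nu^*$ are at
least $-c^2$. By the choice of $m$ they are at least $-c$, and this interval
is kept in $\nu'$. Thus $\nu'$ is a solution, and $\nu'=\nu^*$.

\smallskip\noindent\emph{Step 2: replacing products by linear conditions.}
Consider a valuation whose nonempty intervals meet $[-c,c]$. For it, the
clause $(U*V)\cap\pi\subseteq W$ follows from two conditions.
\begin{itemize}
\item[(i)] For every $a\in U\cap[-c,c]$ we have $aV\cap\pi\subseteq W$, and
likewise with $U$ and $V$ exchanged.
\item[(ii)] If $x\in U$, $y\in V$, $|x|,|y|>c$, and $\pi$ is unbounded in
direction $\sgn(xy)$, then $W$ is unbounded in that direction.
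\end{itemize}
To see this, let $xy\in\pi$ with $|x|,|y|>c$. Then $\pi$ is unbounded in
direction $\sgn(xy)$ and contains $\sgn(x)\,cy$. By (i) this number lies in
$W$, and by (ii) so does $xy$.

One of the $d$ ranges $]c^jm,c^{j+1}m]$, for $0\le j<d$, contains no bound of
$\nu^*$. Let $M=c^jm$ for such a $j$. Obtain $\mu$ from $\nu^*$ by raising all
bounds above $M$ to $+\infty$. The valuations $\mu$ and $\nu^*$ agree on
$[-cM,cM]$. So $\mu$ satisfies the linear clauses, by (L1). It satisfies (i),
because a violating $y\in V$ can be clamped to $[-M-1,M+1]$, and then violates
the clause for $\nu^*$. It satisfies (ii), because under the hypotheses of
(ii) the interval $\nu^*(W)$ contains $\sgn(xy)\,m^2$, and $m^2>M$.

\smallskip\noindent\emph{Step 3: a small solution.}
Treat the finite bounds of $\mu$ above $c$ as integer variables, required to
exceed $c$. Keep all other bounds. Condition (ii) holds for all values of
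these variables. For $0<|a|\le c$, the set $J_a=\{y\mid ay\in\pi\}$ is an
interval whose finite ends lie in $[-c,c]$, and $aV\cap\pi=a(V\cap J_a)$. So
(i) is a Boolean combination of linear inequalities in the variables, with
numbers of absolute value $c^{O(1)}$.

Together with (L2), this gives a formula that $\mu$ satisfies and whose
solutions all solve $\Sigma$. Fix the truth values of its inequalities, and
the residues of the variables modulo $\kappa$, as they are in $\mu$. Write
each variable as $\kappa u$ plus its residue. We obtain a satisfiable system
of linear inequalities in at most $d$ unknowns, with numbers of absolute value
$c^{O(1)}$. By (A3), $\Sigma$ has a solution in which all these bounds are at
most $c^{O(d)}$. By Step 1, one of them has the value $m$ in $\nu^*$. As
$\nu^*$ is least, $m\le c^{O(d)}$. \qed
\end{proof}

\begin{remark}
Under the hypotheses of Theorem~\ref{th:size} there is a widening that loses
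nothing. Let $T$ be the bound of the theorem. Iterate the clauses from the
empty valuation. In each nonempty interval, raise any bound above $T$ to
$+\infty$ and any bound below $-T$ to $-T$. The iterates stay below $\nu^*$
and range over a finite set, so they stabilize at $\nu^*$.
\end{remark}

\section{A running example}

Take the shape $\Ps_1$, the initial terms $f(x)$ for $x\in[0,a]$, and the
rules
\[
\begin{array}{l}
f(x)\to \mathit{cons}(x,\mathit{sq}(x*x))\cond x\ge0,\\[2pt]
\mathit{sq}(z)\to f(y)\cond 100(y-24)\le z<100(y-23),\\[2pt]
\mathit{cons}(v,\mathit{cons}(v,w))\to\mathit{cons}(v,w).
\end{array}
\]
The last rule is not left-linear. In the least closed restriction the interval
below $f$ is $[0,u]$, where $u$ is the least integer with $u\ge a$ and
$\lfloor u^2/100\rfloor+24\le u$, or $+\infty$ if there is none. The
inequality holds exactly for $36\le u\le64$. In round $N$, the approximants
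replace $u^2$ by $u\cdot\min(u,N)$.

\medskip\noindent\textbf{A finite bound.}
For $a=0$, plain iteration gives the upper bounds $0,24,29,32,34,35,36$.
Widening after three steps gives $[0,+\infty[$, and narrowing does not improve
it. Our completion returns $[0,36]$.

\medskip\noindent\textbf{An infinite bound.}
For $a=65$, plain iteration never stops. For $65\le N\le99$, round $N$ gives
$u=\lfloor2300/(100-N)\rfloor+1$, which grows from $66$ to $2301$. The
stopping test rejects each of these values. Round $100$ has no finite
solution, and completion returns $[0,+\infty[$. By Theorem~\ref{th:main}, no
closed restriction of $\Ps_1$ that contains the initial terms has a smaller
interval.

\section{On the Integer Operations of Java Programs}\label{sec:java}

We read the operations over unbounded integers. The quotient $x/y$ is rounded
towards zero, and $x\,\%\,y=x-(x/y)y$; both require $y\ne0$. The shifts
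$x\ll y=x2^y$ and $x\gg y=\lfloor x2^{-y}\rfloor$ require $y\ge0$. The power
$x^y$ requires $x,y\ge0$.

Call a computable unary operation $g$, with domain $\Z$ or $\N$,
\emph{effectively superlinear} if for each $c$ one can compute $n_c>c$ with
the following property. On each of the half-lines $x\ge n_c$ and $x\le-n_c$
that lies in its domain, $g$ has constant sign and $|g(x)|\ge c|x|$. Examples
are the factorial and all integer polynomials in one variable of degree at
least $2$.

\subsection{Operations That Are Tame}

\begin{proposition}\label{prop:tame}
The operations $+$, $-$, bitwise and, or and exclusive or, $*$, $/$, $\%$,
$\ll$, $\gg$ and $x^y$ are tame. So is every effectively superlinear
operation.
\end{proposition}

\begin{proof}
The first five are automatic. We treat the six other binary operations
together.

\smallskip\noindent\emph{Condition (T2).}
Let $h_{\eps,c}=g_\eps$ on the region $D$ of the table below, and also
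wherever $g_\eps=0$. At the remaining points, $h_{\eps,c}$ takes the value in
the third column.
\[
\begin{array}{c|l|c|l}
g & \ \text{region }D & \ \text{elsewhere}\ & \ \text{replacement of }(x,y)\\
\hline
* & \ |x|\le c\text{ or }|y|\le c & 0 & \ (\sgn(x)\,c,\ \sgn(y)\,m)\\
/ & \ |y|\le c & 0 & \ (x,\ \sgn(y)\,c)\\
\% & \ |y|\le c\text{ or }|x|<|y| & 0 & \ (\sgn(x)(|y|-1),\ y)\\
\gg & \ y\le c & 0 & \ (x,\ c)\\
\ll & \ y\le c & cy & \ (x,\ m)\\
x^y\ & \ \min(x,y)\le1\text{ or }\max(x,y)\le c\ & \ c\max(x,y)\ &
\ (m,y)\text{ if }x>c,\text{ else }(x,m)
\end{array}
\]
Each of these functions is effectively Presburger definable. Each is at most
$g_\eps$; for the last two rows, use $2^u\ge u(u-1)\ge cu$ and $u^2\ge cu$ for
$u>c$. Now let $B$ have scale $(c,m)$, and let $(x,y)\in B\setminus D$ have
$g_\eps(x,y)>0$. By~\eqref{eq:scale} and convexity, the point in the last
column lies in $B$. At that point $h_{\eps,c}$ is at least $g_\eps(x,y)$ for
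$/$, $\%$ and $\gg$, and at least $cm$ for the other three operations.

\smallskip\noindent\emph{Condition (T1).}
Let $c\ge2$ exceed the absolute values of all finite bounds of $B$ and $J$.
When one argument is fixed, the values of the other for which $g(x,y)\in J$
form an effectively Presburger set. So it suffices to show that, if $g(B)$
meets $J$, then some witness has $|x|\le c$ or $|y|\le c+1$.

Take a witness with $|x|>c$ and $|y|>c+1$, and let $y'=\sgn(y)(c+1)$. The box
$B$ contains every $(x',y')$ with $\sgn(x')=\sgn(x)$ and $|x'|\ge c$. For $*$,
$\ll$ and $x^y$, keep $x'=x$. The old and new results have the same sign and
absolute value at least $c$, so both lie in $J$. For the other operations, let
$v\in J$ be $g(x,y)$ clamped to $[-c,c]$. Then $g(x',y')=v$ for
\[
x'=\sgn(x)\bigl(|v|(c+1)+c\bigr),\qquad
x'=\sgn(x)(c+1+|v|),\qquad
x'=v2^{c+1}+c
\]
in the cases $/$, $\%$ and $\gg$ respectively.

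\smallskip\noindent\emph{Superlinear operations.}
For (T1), take $c$ as above. The truth of $g(x)\in J$ is constant on each
half-line beyond $n_c$, and finitely many other points remain. For (T2), let
$h_{\eps,c}(x)=c|x|$ if $|x|\ge n_c$ and $g_\eps(x)>0$, and
$h_{\eps,c}=g_\eps$ elsewhere. If $m\ge n_c$ and $B$ contains a point $x$ of
the first kind, then it contains $\sgn(x)\,m$, where $h_{\eps,c}$ equals $cm$.
\qed
\end{proof}

\subsection{The Square Root}

Let $\mathit{sqrt}(x)=\lfloor\sqrt x\rfloor$ for $x\ge0$. This operation is
monotone and satisfies (T1). The next theorem therefore shows that (T2) cannot
be dropped.

\begin{theorem}\label{th:sqrt}
Let $\OP=\{+,-,*,/,\mathit{sqrt}\}$. No algorithm takes a left-linear TRS with
two rules and automatic conditions, an initial term and a path shape, and
returns an LTA for the least closed restriction that contains this term.
\end{theorem}

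\begin{proof}
We build a monotone loop that stays bounded iff a Diophantine equation has a
solution.

\smallskip\noindent\emph{Step 1: equations over sparse numbers.}
It is undecidable whether a finite system of equations of the forms $a=1$,
$a=b+c$ and $b=a(a+1)$ has a solution in positive integers. This follows from
the undecidability of Hilbert's tenth problem~\cite{Mat}, since
$(a+b)(a+b+1)=a(a+1)+b(b+1)+2ab$.

For a base $\beta\ge3$, call a natural number \emph{sparse} if all its digits
are $0$ or $1$. We translate the system into equations in sparse unknowns,
representing $a$ by $p_a=\beta^a$.
\begin{itemize}
\item For each $a$, write $p_a=\beta((\beta-1)s+1)$ with a new unknown $s$.
Then $p_a/\beta+s=\beta s+1$, and neither sum has a carry. So the digits of
$s$, read from the least significant one, do not increase. The equation thus
says that $p_a$ is a power of $\beta$ with positive exponent.
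\item Translate $a=1$ into $p_a=\beta$, and $a=b+c$ into $p_a=p_bp_c$.
\item Translate $b=a(a+1)$ into
\[
p_b-1=s(p_a-1),\qquad p_b-1=s'(\beta p_a-1),\qquad s+s'=s''+1,
\]
with new unknowns $s,s',s''$. The first two equations say that $a$ and $a+1$
divide $b$. They also say that $s$ and $s'$ have their ones at the positions
below $b$ that are multiples of $a$ and of $a+1$ respectively. The third says
that only position $0$ is shared. So $b=\mathrm{lcm}(a,a+1)=a(a+1)$. Defining
products through this least common multiple is a classical device;
see~\cite{Rob}.
\end{itemize}
The number $k\ge1$ of sparse unknowns does not depend on $\beta$. Rename them
$s_1,\dots,s_k$ and fix $\beta=2^{k+1}$. Summing the squares of the equations
gives a polynomial $P\ge0$ of degree at most $4$. It has a sparse zero iff the
original system is solvable. With an extra variable $s_0=1$, we make $P$
homogeneous of degree $4$.

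\smallskip\noindent\emph{Step 2: a monotone test.}
Call $x=\sum_{i=1}^k2^is_i$ the \emph{code} of the sparse tuple
$(s_1,\dots,s_k)$. The codes are the natural numbers whose digits in base
$\beta$ are all even, and a code determines its tuple. Put $t=x+1$, and
$y_i^\pm=t\pm s_i$ for $0\le i\le k$. Since $\beta$ is a power of $2$, the set
of codes and the maps $x\mapsto y_i^\pm$ are automatic.

These maps are non-negative and increasing on codes. This is clear for $i=0$.
For $i\ge1$, the number $x\pm s_i$ is obtained by applying
$d\mapsto d\pm(\text{bit $i$ of }d)$ to each digit of $x$. This is a strictly
increasing map from even digits to digits, and it fixes $0$.

For $\eta=\pm1$ and any indices $i_1,\dots,i_4$, expanding the products gives
\[
\sum_{\eps_1\eps_2\eps_3\eps_4=\eta}\ \prod_{j=1}^4(t+\eps_js_{i_j})
=8\,(t^4+\eta\,s_{i_1}s_{i_2}s_{i_3}s_{i_4}).
\]
Apply this to each monomial of $P$, with $\eta$ the sign of its coefficient.
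We obtain an integer $K\ge1$ and a polynomial $G$ in the $y_i^\pm$, with
\emph{natural} coefficients, such that $G=Kt^4+8P$. Let $e$ be the term
\[
\mathit{sqrt}\bigl(\mathit{sqrt}\bigl((G-1)/K\bigr)\bigr)
\]
in the variables $y_i^\pm$, and let $e(x)$ be its value at the code $x$. If
$P$ vanishes at $x$, the quotient is $t^4-1$ and $e(x)=x$. Otherwise the
quotient is at least $t^4$ and $e(x)>x$.

\smallskip\noindent\emph{Step 3: the rewriting system.}
Take the initial term $f(0)$ and the rules
\[
\begin{array}{l}
f(x)\to f'(e)\cond x\text{ is a code and the }y_i^\pm\text{ are its images},
\\[2pt]
f'(z)\to f(x)\cond x\text{ is the least code with }x\ge z.
\end{array}
\]
Take the shape $\Ps_p$, with $p$ larger than the height of $f'(e)$. Let $L$ be
the language of the least closed restriction that contains $f(0)$. We claim
that $I=\{x\in\Z\mid f(x)\in L\}$ is finite iff $P$ has a sparse zero. This
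proves the theorem, since finiteness of $I$ can be decided from any LTA for
$L$.

Suppose that $I$ is finite. It contains the code $0$, and so has a greatest
code $u$. We have $f(u)\step^*f(u')$, where $u'$ is the least code with
$u'\ge e(u)$. Hence $e(u)\le u'\le u$, and $P$ vanishes at $u$.

Conversely, suppose that $P$ vanishes at a code $u$. Let $L'$ contain the
terms $f(x)$ for $x\in[0,u]$. Let it also contain all ground terms obtained
from $f'(e)$ by replacing disjoint subterms of $e$ by integers, each lying
between the values of that subterm at the codes $0$ and $u$. Distinct
positions of $f'(e)$ have distinct states in $\Ps_p$, so $L'$ is the language
of a restriction.

The language $L'$ is closed under the first rule, because the $y_i^\pm$ are
increasing on codes. It is closed under evaluation, because on these ranges
every operation of $e$ is defined and non-decreasing in its non-constant
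arguments. It is closed under the second rule, because $z\le e(u)=u$ and $u$
is a code. Thus $L\subseteq L'$ and $I\subseteq[0,u]$. \qed
\end{proof}

\section{Conclusion and Future work}

For integer intervals, automatic conditions and tame operations, completion of
LTAs needs neither left-linearity nor widening. Once a shape is chosen, it
terminates with the least invariant that the shape can express. Some
hypothesis on the operations is necessary, as the square root shows.

We leave three questions open. The first is the number of rounds needed for
general tame operations, for which our proof gives no explicit bound. The
second is whether the square root still leads to uncomputability when the
conditions are linear. The third is how to choose small shapes, since those of
Corollary~\ref{cor:complete} are too large for practical use.

\end{document}
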